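# Testing uniformity on high-dimensional spheres: How many axes can be detected below the Bingham threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Watson alternatives with concentration $\kappa$ in dimension $p=o(n)$, Cutting, Paindaveine and Verdebout (*Ann. Inst. Henri Poincaré Probab. Stat.* **58** (2022)) obtained the contiguity rate $\kappa\asymp p/\sqrt n$ and showed that the Bingham test requires $\kappa\asymp p^{3/2}/\sqrt n$. We determine what arbitrary tests can achieve between these rates. For Watson alternatives below the consistency threshold, with $p$ diverging at any rate, we find the largest asymptotic power that a test can have simultaneously on a set of axes of prescribed measure. For instance, if $\kappa=\tau p/\sqrt n=o(p)$ and $1\ll|\tau|\ll\sqrt p$, then the largest set of axes on which a given non-trivial power can be reached has measure $\exp\{-(c+o(1))p/|\tau|\}$, with an explicit constant $c$. At the Bingham rate, improving on the best invariant test takes of order $\sqrt p$ bits of information about the axis. The proof is isoperimetric. It extends to square-integrable rotationally symmetric alternatives, under size conditions on their harmonic components. It also covers the semiparametric Watson-type class when $\kappa=o(p)$ and the angular function grows at most exponentially, and we show that this growth condition is necessary.

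*MSC2020 subject classifications:* Primary 62H11, 62F05; secondary 60E15

*Keywords:* Directional statistics; High-dimensional statistics; Isoperimetry; Power envelopes; Tests of uniformity; Watson distributions

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, from which one wants to decide whether the underlying distribution is the uniform distribution $\nu$. When the observations are axes rather than directions, the standard alternatives are the Watson distributions, with density proportional to $\exp(\kappa(x'\theta)^2)$. The standard procedure is the Bingham [2] test, which compares
$$Q_n=\frac{np(p+2)}2\Big(\mathrm{tr}[S_n^2]-\frac1p\Big),\qquad S_n=\frac1n\sum_{i=1}^nX_iX_i',$$
with a quantile of the chi-square distribution with $p(p+1)/2-1$ degrees of freedom; see [11]. Throughout, $p=p_n$ diverges to infinity with $n$. By [15], this does not affect the asymptotic level of the test.

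The power analysis in [4] involves two rates. If the axis $\theta$ is known, then the test based on
$$\Delta_\theta=\sqrt n\,(p\,\theta'S_n\theta-1)$$
detects concentrations of order $p/\sqrt n$. The Bingham test does not use $\theta$ and, for $p=o(n)$, requires concentrations of order $p^{3/2}/\sqrt n$. The latter rate is shown in [4] to be minimax when $p/n^{1/3}\to\infty$, a restriction that the authors conjectured could be relaxed. For $n=o(p)$, [7] found that the detection boundary becomes $p/2-\kappa\asymp\sqrt{np}$. The lack of a likelihood ratio limit for the high-dimensional Watson model with unknown axis is pointed out in [7] and [17]. Such limits were obtained in [3] for Fisher–von Mises–Langevin (FvML) alternatives, and in [14] for spiked Gaussian covariance matrices with $p$ proportional to $n$.

A minimax bound only says that each test fails at *one* axis. Some tests do beat the Bingham rate at *some* axes: it suffices to guess an axis $v$ and to use $\Delta_v$. To know how far the Bingham rate can be improved, one must therefore know on how large a set of axes this can be done. Fix $\alpha\in(0,1)$ and a family of alternatives indexed by $\theta\in\mathcal S^{p-1}$. Write $\mathrm E_0$ and $\mathrm E_\theta$ for expectations under the null and under these alternatives. We study
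$$\beta_n^*(b)=\sup_{\phi:\ \mathrm E_0[\phi]\le\alpha}\ \ \sup_{A:\ \nu(A)\ge e^{-b}}\ \ \inf_{\theta\in A}\mathrm E_\theta[\phi],\qquad b\in[0,\infty),\tag{1}$$
where $\phi$ is any test and $A$ is any Borel set. The value $b=0$ gives the minimax problem, and large values of $b$ approach the problem with known axis. The test may depend on all parameters other than $\theta$, which only strengthens upper bounds on (1).

The principle that a test can be powerful in only a few directions goes back at least to [5]. The closest result that we know of is in [8]. For a Gaussian mean of norm $r$ in $\mathbb R^p$, concentration of Lipschitz functions is used there to show that a test can beat the likelihood ratio test by a fixed margin only on a set of directions of measure at most $2\exp(-cp/r^2)$. For $\kappa=\tau p/\sqrt n$, the analogous exponent would be $p/\tau^2$, which is bounded at the Bingham rate. We will see that the correct exponent for axial data is $p/|\tau|$.

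We first determine (1), up to $o(1)$ and for every sequence $(b_n)$, under Watson alternatives below the consistency threshold. No relation between $n$ and $p_n$ is needed. This gives the measure of the largest set of detectable axes, as well as the amount of side information needed to reach a given power (Section 2). We then treat square-integrable rotationally symmetric alternatives, under size conditions on their harmonic components (Section 3). This is applied to the semiparametric axial class of [4], under a growth condition that turns out to be necessary (Section 4). A wrap up follows (Section 5), and all proofs are in the appendices.

## 2. An exact power bound in the Watson case

Consider Watson alternatives with concentration $\kappa_n<p_n/2$ (negative values are allowed), and put
$$\tau_n=\frac{\sqrt n\,\kappa_n}{p_n-2\kappa_n},\qquad \xi_n=\frac{2\tau_n}{\sqrt{p_n}}.\tag{2}$$
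When $\kappa_n=o(p_n)$, the contiguity rate corresponds to $|\tau_n|\asymp1$ and the Bingham rate to $|\xi_n|\asymp1$. Given $b_n\ge0$ and a unit vector $v$, let
$$q_n=1-e^{-2b_n/p_n},\qquad A_n(v)=\big\{\theta:\ \theta'v\ge0,\ |(\theta'v)^2-q_n|\le p_n^{-3/4}\big\}.$$
Write $\Phi$ for the standard normal distribution function, $z_\alpha$ for its upper $\alpha$-quantile, and
$$\sigma_0^2(\xi)=-\tfrac12\{\log(1-\xi^2)+\xi^2\}=\frac{\xi^4}4+\frac{\xi^6}6+\cdots.$$
Our main result is the following (see Appendix B for a proof).

**Theorem 2.1.** *Let $p_n\to\infty$, let $\kappa_n<p_n/2$ satisfy $\limsup_n|\xi_n|<1$, and let $(b_n)$ be any nonnegative sequence.*

*(i) Under Watson alternatives,*
$$\beta_n^*(b_n)=1-\Phi(z_\alpha-\sigma_n)+o(1),\qquad\text{with}\quad\sigma_n^2=\sigma_0^2(\xi_n)+\frac{2\tau_n^2q_n^2}{1-\xi_n^2}.\tag{3}$$

*(ii) If $\sigma_n=O(1)$ and $\liminf_n\sqrt{p_n}\,q_n>0$, then, for any unit vectors $v_n$, the band $A_n(v_n)$ eventually has measure at least $e^{-b_n}$, and a level-$\alpha$ test attains the power in (3) uniformly on this band.*

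*(iii) If $\xi_n\to0$ and $\sigma_n\to\sigma\in(0,\infty)$, then the test rejecting when $\mathrm{sign}(\kappa_n)\Delta_{v_n}>\sqrt2\,z_\alpha$ has asymptotic level $\alpha$ and attains this power uniformly on $A_n(v_n)$.*

For bounded $\tau_n$ and $q_n\to1$, formula (3) gives the shift $\sqrt2|\tau_n|$ of the known-axis test in [4]. For $b_n=0$, it gives the function $\sigma_0$ that appears in the Gaussian model of [14]. In particular, the condition $p_n/n^{1/3}\to\infty$ can be removed from Theorem 4.2 of [4]. For $p_n=o(n)$, the shift $\xi^2/2$ of the Bingham test accounts for the first term in the series for $\sigma_0^2(\xi)$.

The bound on $|\xi_n|$ cannot be relaxed. If $|\xi_n|\to\xi\in[1,\infty)$, then applying (3) to the first $\lfloor tn/\xi^2\rfloor$ observations and letting $t\uparrow1$ shows that $\beta_n^*(0)\to1$.

The main content of the theorem lies between these two extreme choices of $b_n$. Suppose that $|\xi_n|\to\xi\in(0,1)$. Restricting the axis to a set of measure $\exp(-o(\sqrt{p_n}))$, whatever its shape, then brings no asymptotic gain in power. Moreover, $\beta_n^*(b_n)\to1$ if and only if $b_n/\sqrt{p_n}\to\infty$.

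To invert (3), fix a target power $\beta\in(\alpha,1)$, put $z_*=z_\alpha-z_\beta>0$, and let
$$V_n=\sup_{\phi:\ \mathrm E_0[\phi]\le\alpha}\nu\big(\{\theta:\mathrm E_\theta[\phi]\ge\beta\}\big).$$
Below, $\sim$ means that the ratio of the two sides converges to one.

**Corollary 2.1.** *Consider Watson alternatives with $p_n\to\infty$ and $\kappa_n<p_n/2$.*

*(i) If $|\tau_n|\to\tau\in(z_*/\sqrt2,\infty)$, then*
$$\log V_n\sim\frac{p_n}2\log\Big(1-\frac{z_*}{\sqrt2\,\tau}\Big).$$

*(ii) If $|\tau_n|\to\infty$ and $\xi_n\to0$, then*
$$\log V_n\sim-\frac{z_*\,p_n}{2\sqrt2\,|\tau_n|}.$$

*(iii) If $|\xi_n|\to\xi\in(0,1)$ and $\sigma_0(\xi)<z_*$, then*
$$\log V_n\sim-\sqrt{p_n}\ \sqrt{\frac{(1-\xi^2)(z_*^2-\sigma_0^2(\xi))}{2\xi^2}}.$$

*(iv) If $|\xi_n|\to\xi\in(0,1)$ and $\sigma_0(\xi)>z_*$, then $V_n=1$ for large $n$.*

In cases (i)–(ii), Theorem 2.1(iii) shows that the optimal exponent is achieved by the one-sided known-axis test, run at an arbitrary guess.

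The same exponents measure the cost of side information. Let $N_n$ be the smallest size of a collection of level-$\alpha$ tests such that, at every axis, one of them has power at least $\beta$. Someone who knows $\theta$, but not the data, must send $\lceil\log_2N_n\rceil$ bits to indicate a suitable test.

**Corollary 2.2.** *In cases (i)–(iii) of Corollary 2.1, $\log N_n\sim-\log V_n$.*

## 3. Power bounds under general rotationally symmetric alternatives

Now let the alternative have density $x\mapsto h_n(x'\theta)$ with respect to $\nu$, and assume that this density is in $L^2(\nu)$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, let $d_k$ be its dimension, and let $P_k$ be the corresponding Gegenbauer polynomial, normalized by $P_k(1)=1$. The signal in degree $k\ge1$ is
$$\lambda_{nk}=n\,d_k\,\big(\mathrm E_\theta[P_k(X_1'\theta)]\big)^2,$$
so that $\sum_k\lambda_{nk}$ is $n$ times the chi-square divergence from $\nu$. In terms of the moments $e_{n1}=\mathrm E_\theta[X_1'\theta]$ and $g_{n2}=\mathrm E_\theta[(X_1'\theta)^2]-1/p_n$ used in [3,4], we have $\lambda_{n1}=np_ne_{n1}^2$ and $\lambda_{n2}\sim np_n^2g_{n2}^2/2$. The following result is proved in Appendix C.

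**Theorem 3.1.** *Let $p_n\to\infty$ and $b_n\ge0$. Assume that*

*(a) $\lambda_{n1}=O(\sqrt{p_n})$;*

*(b) $\limsup_n(2/p_n)\sum_{k\ge2}\lambda_{nk}<1$;*

*(c) either $b_n=O(p_n^{1-\delta})$ for some $\delta>0$, or $\sum_{k>m}\lambda_{nk}=o(\sum_{k\le m}\lambda_{nk})$ for some fixed $m$.*

*Then $\beta_n^*(b_n)=1-\Phi(z_\alpha-\sigma_n)+o(1)$, where now $\xi_n^2=2\lambda_{n2}/p_n$ and*
$$\sigma_n^2=\sigma_0^2(\xi_n)+\sum_{k\ge1}\lambda_{nk}q_n^k+\frac{(\lambda_{n1}+2\lambda_{n2}q_n)^2}{2p_n(1-\xi_n^2)}.\tag{4}$$

No smoothness, monotonicity or antipodal symmetry of $h_n$ is required. Condition (a) says that the first moment is at most of the order of the Rayleigh detection threshold in [3]. The exponent of $V_n$ depends on the first degree that carries signal.

**Corollary 3.1.** *Let $p_n\to\infty$ and fix $k\ge1$. Assume that $\lambda_{nj}=0$ for $j<k$, that $\sum_{j>k}\lambda_{nj}=o(\lambda_{nk})$, and that $\lambda_{nk}\to\infty$, with $\lambda_{nk}=o(\sqrt{p_n})$ if $k=1$ and $\lambda_{nk}=o(p_n)$ if $k\ge2$. Then*
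$$\log V_n\sim-\frac{p_n}2\Big(\frac{z_*^2}{\lambda_{nk}}\Big)^{1/k}.$$

The difficulty in Theorems 2.1 and 3.1 is that the set $A$ in (1) is arbitrary. The likelihood ratio averaged over $A$ need not be asymptotically log-normal, and a bound on its second moment does not give the exact power. We therefore work with the power function itself. Outside a set of measure $e^{-b_n}/2$, it is bounded above, up to a small error, by a polynomial of bounded degree. Lévy's isoperimetric inequality then yields a point of $A$ at which this polynomial nearly equals its average over a parallel $\{\theta:\theta'v=r\}$ with $r^2\le q_n+1/p_n$. For parallels, the limiting experiment can be computed.

## 4. Power bounds under Watson-type alternatives

As in [4], let $\mathcal F$ be the class of increasing functions $f:\mathbb R\to\mathbb R^+$ that are twice differentiable at zero and satisfy $f(0)=f'(0)=1$. Consider densities proportional to $f(\kappa_n(x'\theta)^2)$, and the growth condition
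$$\limsup_{s\to\infty}\frac{\log f(s)}s<\infty.\tag{5}$$
Both results of this section are proved in Appendix D.

**Theorem 4.1.** *Fix $f\in\mathcal F$ satisfying (5). Let $p_n\to\infty$ and $\kappa_n=o(p_n)$, and assume that $\xi_n$ in (2) satisfies $\limsup_n|\xi_n|<1$. Then (3) holds for every nonnegative sequence $(b_n)$.*

Corollary 2.1 therefore extends to each such $f$ when $\kappa_n=o(p_n)$, and knowing $f$ does not change the bound. The Watson function $\exp$ has the fastest order of growth for which this is true.

**Proposition 4.1.** *If $f\in\mathcal F$ violates (5), then there is a sequence $p_n\to\infty$ such that, for $\kappa_n=p_n/\sqrt n$, the power of the Bingham test converges to one uniformly in $\theta$.*

For these alternatives, (3) would give $\beta_n^*(0)\to\alpha$, so (5) is necessary in Theorem 4.1. An example is $f(s)=\exp(s+s^3)$. The proposition also shows that a growth condition must be added to Theorem 2.1 and Proposition 2.1 of [4], which are stated for all $f\in\mathcal F$. It is needed to control the tails in Lemma A.1 of that paper. The results of [4] for Watson distributions are unaffected.

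## 5. Wrap up

Between the contiguity rate and the Bingham rate, a given power can be reached, but only on a very small set of axes. Table 1 summarizes the size of this set.

**Table 1.** Order of $\log(1/V_n)$, equivalently of the number of bits of side information needed to reach power $\beta$, under Watson alternatives

| Regime | Order |
|---|---|
| Contiguity rate: $\lvert\tau_n\rvert\to\tau>z_*/\sqrt2$ | $p_n$ |
| Intermediate: $1\ll\lvert\tau_n\rvert\ll\sqrt{p_n}$ | $p_n/\lvert\tau_n\rvert$ |
| Bingham rate: $\lvert\xi_n\rvert\to\xi\in(0,1)$, $\sigma_0(\xi)<z_*$ | $\sqrt{p_n}$ |
| Bingham rate: $\lvert\xi_n\rvert\to\xi\in(0,1)$, $\sigma_0(\xi)>z_*$ | $0$ |

The upper bounds hold for all tests. The tests that attain them depend on the alternative, although in Theorem 2.1(iii) only through the sign of $\kappa_n$. We do not claim that the constant in condition (b) of Theorem 3.1 is sharp when degrees $k\ge3$ carry a signal of order $p_n$.

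## Appendix A: An isoperimetric result for power functions

We mostly drop the subscript $n$. Constants $C$ depend neither on $n$ nor on the test, and all statements remain valid when $n$ runs through a subsequence.

Put $\bar q=\max(q,p^{-1/2})$, and let $L_\theta$ be the likelihood ratio of the sample. Replacing $\theta$ with a prior $\pi$, as in $L_\pi$, denotes integration with respect to $\pi$. For $r\in[0,1]$, let $\pi_{r,v}$ be the uniform distribution on $\{\theta:\theta'v=r\}$. We work with the class of priors
$$\Pi_n=\big\{\nu(\cdot\mid A):\nu(A)\ge e^{-b}/2\big\}\cup\big\{\pi_{r,v}:r^2\le2\bar q,\ v\in\mathcal S^{p-1}\big\}.$$
Given $\pi$, we write $R=\theta'\eta$, where $\theta$ and $\eta$ are independent with distribution $\pi$.

We recall some standard facts; see [12] for those on spherical harmonics. For fixed $k$, $d_k\sim p^k/k!$. Laplace's formula states that
$$P_k(x'\theta)=\mathrm E\big[(x'(\theta+\mathrm iw))^k\big],\tag{6}$$
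where $w$ is uniform on the unit sphere of $\theta^\perp$. Since $|x'(\theta+\mathrm iw)|\le1$ and $\mathrm E|x'w|^j\le C_jp^{-j/2}$, this gives
$$|P_k(s)|\le C_j(|s|+p^{-1/2})^j\ \ (k\ge j),\qquad|P_k(s)-s^k|\le C_k\,p^{-1/2}(|s|+p^{-1/2})^{k-1},\tag{7}$$
as well as $|P_k(s)|\le s^2+1/(p-1)$ for $k\ge2$. For $u\in\mathcal H_j$, the Funk–Hecke formula gives
$$\int u\,d\pi_{r,v}=P_j(r)u(v),\qquad d_k\int P_k(x'\theta)u(x)\,d\nu(x)=\delta_{jk}u(\theta).\tag{8}$$
For $y_1,\dots,y_{2e}\in\mathbb C^p$, Wick's formula gives
$$\int\prod_{l=1}^{2e}x'y_l\,d\nu(x)=\frac{\sum_{\text{pairings}}\prod_{\text{pairs }\{l,l'\}}y_l'y_{l'}}{p(p+2)\cdots(p+2e-2)}.\tag{9}$$
Finally, there is an absolute constant $c>0$ such that, for $s\in[0,1]$,
$$\frac c{\sqrt p}(1-s^2)^{(p-1)/2}\le\nu(\{x:x'v>s\})\le\frac12(1-s^2)^{(p-1)/2}.\tag{10}$$

Fix $m\ge2$ and nonnegative numbers $\mu_1,\dots,\mu_m$ depending on $n$. For some choice of signs, let
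$$\psi=\sum_{k=1}^m\pm\sqrt{\frac{d_k\mu_k}n}\,P_k,\qquad U_d(\theta)=\sum_{\substack{I\subset\{1,\dots,n\}\\|I|=d}}\ \prod_{i\in I}\psi(X_i'\theta),\qquad L_\theta^D=\sum_{d=0}^DU_d(\theta).$$
Put $K=\sum_{k\le m}\mu_kP_k$. By (8), the $U_d$ of different orders are orthogonal under the null, and
$$\mathrm E_0[L^D_\theta L^D_\eta]=\Psi_D(\theta'\eta),\qquad\Psi_D(s):=\sum_{d=0}^D\binom nd\frac{K(s)^d}{n^d}.\tag{11}$$

**Proposition A.1.** *Assume that*

*(H1) $\sum_{k\le m}\mu_k\bar q^{\,k}=O(1)$ and $\limsup_n(2/p)\sum_{k=2}^m\mu_k<1$;*

*(H2) $\lim_{D\to\infty}\limsup_n\sup_{\pi\in\Pi_n}\mathrm E_0|L_\pi-L_\pi^D|=0$.*

*With $\xi^2=2\mu_2/p$, define*
$$\sigma^2(\rho)=\sigma_0^2(\xi)+\sum_{k\le m}\mu_k\rho^k+\frac{(\mu_1+2\mu_2\rho)^2}{2p(1-\xi^2)}.$$
*Then $\beta_n^*(b)=1-\Phi(z_\alpha-\sigma(q))+o(1)$. If $\liminf_n\sqrt p\,q>0$, then eventually $\nu(A_n(v))\ge e^{-b}$, and a level-$\alpha$ test attains this power uniformly on $A_n(v)$.*

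Note that, under (H1), $K$ is bounded on $\{|s|\le M\bar q\}$ for every fixed $M$, by (7). Also, $\sigma^2(\cdot)$ is nondecreasing and bounded on $[0,2\bar q]$, with derivative $O(1/\bar q)$. The proof of the proposition requires three lemmas.

**Lemma A.1.** *For every $\zeta\in(0,1)$,*
$$\lim_{M\to\infty}\limsup_n\sup_{\pi\in\Pi_n}\mathrm E\big[(1-R^2)^{-\zeta p/2}\,\mathbb I[|R|>M\bar q]\big]=0.$$

**Proof of Lemma A.1.** We may assume that $M\ge4$ and $M\bar q<1$. We claim that, for $\pi\in\Pi_n$ and $s\in[M\bar q,1)$,
$$\mathrm P[|R|>s]\le e^{4ps/M}(1-s^2)^{(p-2)/2},\tag{12}$$
$$\mathrm P[|R|>s]\le2\exp\Big(-\frac{(p-2)s^2}2+\frac{4ps^2}M+ps^4\Big)\quad\text{if }s\le\tfrac12.\tag{13}$$

First let $\pi=\nu(\cdot\mid A)$. Since $q\le1/4$, we have $b\le pq$, so that $\log(1/\nu(A))\le2p\bar q\le2ps/M$. Conditioning on $\eta$ and using (10) gives (12).

For (13), let $\mathcal C$ be the cone generated by $A$. By Nelson's hypercontractive inequality [13], two jointly Gaussian standard normal vectors with cross-covariance $\rho I_p$ both lie in $\mathcal C$ with probability at most $\nu(A)^{2/(1+|\rho|)}$. Let $Z_1,Z_2$ be independent standard normal vectors, and put $e_p=(\mathrm E\|Z_1\|)^2\ge p-1$. Tilting their joint law by $(1-\rho^2)^{p/2}e^{\rho Z_1'Z_2}$ gives such a correlated pair, up to a scale factor that leaves $\mathcal C$ invariant. Jensen's inequality, applied to the radii, therefore yields
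$$\mathrm E[e^{\rho e_pR}]\le\nu(A)^{-2}\,\mathrm E\big[\mathbb I[Z_1,Z_2\in\mathcal C]\,e^{\rho Z_1'Z_2}\big]\le(1-\rho^2)^{-p/2}\nu(A)^{-2|\rho|}.$$
Markov's inequality with $\rho=\pm s$ gives (13).

Now let $\pi=\pi_{r,v}$, so that $r^2\le2s/M\le1/2$. Here $R=r^2+(1-r^2)R'$, where $R'$ is a coordinate of a uniform point of $\mathcal S^{p-2}$. By (10), $\mathrm P[|R|>s]\le(1-t^2)^{(p-2)/2}$, with $t=(s-r^2)/(1-r^2)$. Then (12) follows from $1-t^2\le(1-s^2)/(1-r^2)^2$, and (13) follows from $t\ge(1-2/M)s$.

Fix $\zeta'\in(\zeta,1)$. Use (13) for $s\le s_0$, with $s_0$ a small constant, and (12) for $s>s_0$. For all large $M$ and $n$, this gives
$$\mathrm P[|R|>s]\le2(1-s^2)^{\zeta'p/2},\qquad s\in[M\bar q,1).$$
Integrating this tail bound shows that the expectation in the lemma is at most $C(1-M^2\bar q^2)^{(\zeta'-\zeta)p/2}\le Ce^{-(\zeta'-\zeta)M^2/2}$. $\square$

The next lemma derives a log-normal limit from an orthogonal expansion, in the spirit of [1] and [6]. Below, $G,G_1,G_2,\dots$ are independent standard normal variables.

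**Lemma A.2.** *Assume (H1)–(H2). Let $\pi=\pi_{r,v}$ with $r^2\le2\bar q$, or let $\pi=\nu$ and $r=0$.*

*(i) Along any subsequence on which $\sigma(r^2)\to\sigma$, $L_\pi$ converges in distribution under the null to $\exp(\sigma G-\sigma^2/2)$. Hence the most powerful level-$\alpha$ test against the $\pi$-mixture has power $1-\Phi(z_\alpha-\sigma(r^2))+o(1)$.*

*(ii) If $\mu_1=0$ and $\mu_2=o(p)$, then $\log L_\pi=U_1(\pi)-\sigma^2(r^2)/2+o_{\mathrm P}(1)$ under the null.*

*(iii) If $r^2=q+o(\bar q)$, then $\mathrm E_0|L_{\pi_{r,v}}-L_{\pi_{\sqrt q,v}}|\to0$.*

**Proof of Lemma A.2.** *Step 1: pairs of axes.* Let $\theta\sim\pi_{r,v}$ and $\eta\sim\pi_{\tilde r,v}$ be independent, with $r^2,\tilde r^2\le2\bar q$. Then $\theta'\eta=\rho+\omega W/\sqrt p$, where $\rho=r\tilde r$, $0\le1-\omega\le2\bar q$, and $W/\sqrt p$ is the inner product of two independent uniform points of $\mathcal S^{p-2}$. For $\pi=\nu$, the same holds with $\rho=0$, $\omega=1$ and $\mathcal S^{p-1}$. All moments of $W$ are bounded. We claim that
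$$K(\theta'\eta)=\sum_{k\le m}\mu_k\rho^k+\frac{\mu_1+2\mu_2\rho}{\sqrt p}\,W+\frac{\mu_2}p(W^2-1)+o(1),\tag{14}$$
where all moments of the remainder tend to zero.

For $k=1,2$, use $P_1(s)=s$ and $P_2(s)=\frac p{p-1}(s^2-\frac1p)$. By (H1), replacing $\omega$ and $p/(p-1)$ with one changes each coefficient by $O(p^{-1/2})$. For $k\ge3$, (7) gives
$$|P_k(\theta'\eta)-\rho^k|\le Cp^{-1/2}\bar q^{\,k-1}(1+|W|)^k.$$
Since $\mu_k\le C\min(\bar q^{-k},p)$, we have
$$\mu_kp^{-1/2}\bar q^{\,k-1}\le C\min(p^{-1/2}\bar q^{-1},p^{1/2}\bar q^2)\le Cp^{-1/6},$$
which proves (14).

In the setting of (iii), (11) and (14) show that the squared norms and the inner product of $L^D_{\pi_{r,v}}$ and $L^D_{\pi_{\sqrt q,v}}$ differ from one another by $o(1)$. The difference of these two variables thus tends to zero in $L^2$ for each $D$, and (H2) gives (iii).

*Step 2: three or more axes.* Let $\theta_1,\dots,\theta_\ell$ be independent with distribution $\pi$. For $S\subset\{1,\dots,\ell\}$, put
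$$K_S=n\int\prod_{a\in S}\psi(x'\theta_a)\,d\nu(x).$$
Then $K_S=0$ if $|S|=1$, and $K_{\{a,a'\}}=K(\theta_a'\theta_{a'})$. Let $\delta=p^{-1/2}+\max_{a\ne a'}|\theta_a'\theta_{a'}|$, so that all moments of $\delta/\bar q$ are bounded.

Apply (6) to each factor, with $y_a=\theta_a+\mathrm iw_a$ and conditionally independent $w_a$. We have $y_a'y_a=0$. For $a\ne a'$, the conditional $L^j$ norm of $y_a'y_{a'}$ is at most $C_j\delta$. Hence (9) gives, for $1\le k_a\le m$,
$$\Big|\int\prod_{a\in S}\sqrt{d_{k_a}}P_{k_a}(x'\theta_a)\,d\nu(x)\Big|\le C\delta^{\sum_ak_a/2},$$
the integral being zero if $\sum_ak_a$ is odd. Therefore
$$|K_S|\le Cn^{1-|S|/2}\Big(\sum_{k\le m}\sqrt{\mu_k\delta^k}\Big)^{|S|},$$
and all moments of $K_S$ tend to zero when $|S|\ge3$.

*Step 3: the limit.* Pass to a further subsequence on which, for $\rho=r^2$, the three coefficients in (14) converge, say to $\Gamma_0$, $\Gamma_1$ and $\xi^2/2<1/2$. The variables $W$ attached to the pairs $a<a'$ converge jointly to independent standard normals, as is seen by writing uniform points as normalized Gaussian vectors. So the $K_{\{a,a'\}}$ converge jointly, with all moments, to independent copies of
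$$Y=\Gamma_0+\Gamma_1G+\tfrac12\xi^2(G^2-1).$$
We have
$$\log\mathrm E[e^{tY}]=\Gamma_0t+\frac{\Gamma_1^2t^2}{2(1-\xi^2t)}-\frac{\log(1-\xi^2t)+\xi^2t}2=:\sum_{j\ge1}c_jt^j.$$
The $c_j$ are nonnegative, decay geometrically, and sum to $\sigma^2$. Define random variables $H_d$ by
$$\sum_{d\ge0}H_dz^d=\exp\Big(\sum_{j\ge1}\big(\sqrt{c_j}\,G_jz^j-\tfrac12c_jz^{2j}\big)\Big).\tag{15}$$
Since $\sum_dU_d(\theta)z^d=\prod_i(1+z\psi(X_i'\theta))$, Steps 1–2 give, coefficient by coefficient,
$$\mathrm E_0\Big[\prod_{a=1}^\ell\sum_dU_d(\pi)z_a^d\Big]=\mathrm E\Big[\Big(1+\frac1n\sum_{|S|\ge2}K_S\prod_{a\in S}z_a\Big)^n\Big]\longrightarrow\prod_{a<a'}\mathrm E[e^{z_az_{a'}Y}].$$
The limit equals $\exp(\sum_{a<a'}\sum_jc_j(z_az_{a'})^j)=\mathrm E[\prod_a\sum_dH_dz_a^d]$. Thus all joint moments of the $U_d(\pi)$ converge to those of the $H_d$.

The coefficients of the formal series $\log\sum_dU_d(\pi)z^d$ are fixed polynomials in the $U_d(\pi)$, and conversely. By (15), their joint moments converge to those of a Gaussian family, so they converge in distribution. Hence $(U_d(\pi))_{d\le D}$ converges in distribution to $(H_d)_{d\le D}$.

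The series in (15) almost surely has radius of convergence larger than one, so that $\sum_{d\le D}H_d\to\exp(\sum_j\sqrt{c_j}G_j-\sigma^2/2)$ as $D\to\infty$. With (H2), we conclude that
$$\big(U_1(\pi),L_\pi\big)\xrightarrow{\mathcal D}\Big(\sqrt{c_1}\,G_1,\ \exp\big(\textstyle\sum_j\sqrt{c_j}G_j-\sigma^2/2\big)\Big).$$
The limit of $L_\pi$ has mean one, so $L_\pi$ is uniformly integrable, and the Neyman–Pearson lemma completes (i). In (ii), we have $\xi=0$, and $\Gamma_1=0$ because $\mu_2\rho/\sqrt p=\sqrt{\mu_2\rho^2}\sqrt{\mu_2/p}\to0$. Thus $c_j=0$ for $j\ge2$, which gives (ii). $\square$

The last lemma replaces an arbitrary set with a parallel. Its proof adapts the isoperimetric approach of Borell and Ledoux to large deviations of Gaussian chaos; see [9].

**Lemma A.3.** *Assume (H1) and fix $D$. Let $\phi$ be any test, and put $g(\theta)=\mathrm E_0[\phi L_\theta^D]$. If $\nu(B)>e^{-b}/2$, then there exist $\theta\in B$, a unit vector $v$ and $r\in[0,1]$ with $r^2\le q+1/p$ such that*
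$$\Big|g(\theta)-\int g\,d\pi_{r,v}\Big|\le Cp^{-1/4}.$$

**Proof of Lemma A.3.** The function $g$ is a polynomial of degree at most $J=mD$. On the sphere, it therefore coincides with $u=\sum_{j\le J}u_j$, where $u_j(x)=\langle T_j,x^{\otimes j}\rangle$ is harmonic on $\mathbb R^p$ and $T_j$ is a symmetric traceless tensor.

We first bound the Euclidean norms $\|T_j\|$. Write $\Psi_D=\sum_{j\le J}w_jP_j$. By (8) and (11), every $\tilde u\in\mathcal H_j$ satisfies
$$\mathrm E_0\Big[\Big(\int\tilde u(\theta)L^D_\theta\,d\nu(\theta)\Big)^2\Big]=\frac{w_j}{d_j}\|\tilde u\|_2^2.$$
In particular, $w_j\ge0$. Since $\|u_j\|_2^2=\mathrm E_0[\phi\int u_j(\theta)L^D_\theta\,d\nu(\theta)]$, the Cauchy–Schwarz inequality gives $d_j\|u_j\|_2^2\le w_j$.

Take $s=\min(1,C_0\bar q)$, with $C_0$ so large that $P_j(s)\ge s^j/2$ for all $j\le J$. This is possible by (7) and $P_j(1)=1$. Then $w_js^j/2\le\Psi_D(s)\le C$, so that $w_j\le C\bar q^{-j}$. Now, by (9), any symmetric traceless tensor $T$ of order $i$ satisfies
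$$\int\langle T,x^{\otimes i}\rangle^2\,d\nu(x)=\frac{i!\,\|T\|^2}{p(p+2)\cdots(p+2i-2)}.\tag{16}$$
Hence $\|T_j\|^2\le Cd_j\|u_j\|_2^2\le C\bar q^{-j}$.

Let $T_j[x^{\otimes i}]$ be obtained by contracting $i$ indices of $T_j$ with $x$. Applying (16) to each of its entries gives $\int\|T_j[x^{\otimes i}]\|^2d\nu(x)\le C\bar q^{-j}p^{-i}$. For a large constant $C_1$, the closed set
$$\mathcal G=\big\{x\in\mathcal S^{p-1}:\ \|T_j[x^{\otimes i}]\|\le C_1\bar q^{-j/2}p^{-i/2}\ \text{ for all }1\le i\le j\le J\big\}$$
thus has measure at least $1/2$.

Lévy's isoperimetric inequality (see [10]) states that the points at geodesic distance more than $t$ from such a set have measure at most $\nu(\{x:x_1>\sin t\})$, for $t\in[0,\pi/2]$. Choose $t$ with $(\cos t)^{p-1}=e^{-b}$. By (10), this measure is at most $e^{-b}/2$, so some $\theta\in B$ is within distance $t$ of some $x\in\mathcal G$. We may write
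$$\theta=\sqrt{1-r^2}\,x+rv,\qquad\|v\|=1,\qquad r^2\le1-e^{-2b/(p-1)}\le q+1/p\le2\bar q.$$
The binomial formula now gives
$$|g(\theta)-u(rv)|\le\sum_{j\le J}\sum_{i=1}^j\binom ji r^{j-i}\|T_j[x^{\otimes i}]\|\le C(p\bar q)^{-1/2}.$$
Similarly, by (7) and (8),
$$\Big|\int g\,d\pi_{r,v}-u(rv)\Big|\le\sum_{j\le J}|P_j(r)-r^j|\,\|T_j\|\le C(p\bar q)^{-1/2}.$$
The result follows, since $p\bar q\ge\sqrt p$. $\square$

**Proof of Proposition A.1.** *Upper bound.* Fix $\varepsilon>0$, and choose $D$ such that $\sup_{\pi\in\Pi_n}\mathrm E_0|L_\pi-L_\pi^D|<\varepsilon$ for large $n$. Consider any sequence of level-$\alpha$ tests $\phi$ and of sets $A$ with $\nu(A)\ge e^{-b}$, and let $g$ be as in Lemma A.3.

The set $A'=\{\theta:\mathrm E_\theta[\phi]>g(\theta)+\varepsilon\}$ has measure less than $e^{-b}/2$. Otherwise, $\pi=\nu(\cdot\mid A')$ would belong to $\Pi_n$ and satisfy $\mathrm E_0[\phi(L_\pi-L_\pi^D)]>\varepsilon$. Lemma A.3 with $B=A\setminus A'$, followed by Lemma A.2(i), gives
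$$\inf_{\theta\in A}\mathrm E_\theta[\phi]\le\mathrm E_0[\phi L_{\pi_{r,v}}]+2\varepsilon+Cp^{-1/4}\le1-\Phi(z_\alpha-\sigma(r^2))+2\varepsilon+o(1).$$
Since $r^2\le q+1/p$, we have $\sigma(r^2)\le\sigma(q)+o(1)$, which proves the upper bound.

*Lower bound.* By passing to subsequences, it suffices to treat two cases. If $\sqrt p\,q\to0$, then $\sigma(q)=\sigma(0)+o(1)$. The Neyman–Pearson test based on $L_\nu$ is rotation invariant, so its power does not depend on $\theta$, and Lemma A.2(i) gives the result.

If $\liminf_n\sqrt p\,q>0$, then $b\ge pq/2\to\infty$. Let $r_-<r_+$ be such that the caps $\{\theta'v>r_-\}$ and $\{\theta'v>r_+\}$ have measures $2e^{-b}$ and $e^{-b}$. By (10), $r_\pm^2=q+O((\log p)/p)$. Hence, for large $n$,
$$A_n(v)\ \text{ contains the }(1/p)\text{-neighbourhood of }\ \{\theta:r_-\le\theta'v\le r_+\},\tag{17}$$
and the latter set has measure $e^{-b}$. Let $\phi$ be the Neyman–Pearson test based on $L_{\pi_{\sqrt q,v}}$. It is invariant under rotations fixing $v$, so that $\mathrm E_\theta[\phi]=\mathrm E_0[\phi L_{\pi_{r,v}}]$ with $r=\theta'v$. Along any sequence $\theta\in A_n(v)$, we have $r^2=q+o(\bar q)$. Parts (i) and (iii) of Lemma A.2 show that this power is $1-\Phi(z_\alpha-\sigma(q))+o(1)$. $\square$

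## Appendix B: Proofs for Section 2

**Proof of Theorem 2.1.** We may assume that $\sigma_n=O(1)$. Indeed, $\sigma_n$ is continuous in $b_n$ and is bounded for $b_n=0$. Along a subsequence with $\sigma_n\to\infty$, we can thus decrease $b_n$ until $\sigma_n$ equals any given large constant. Since $\beta_n^*$ is nondecreasing, the bounded case then gives $\beta_n^*(b_n)\to1$.

Put $\gamma=2\kappa/(p-2\kappa)>-1$ and $c=\gamma/(1+\gamma)=2\kappa/p$, so that $n\gamma^2=4\tau_n^2=p\xi_n^2$. We apply Proposition A.1 with $m=2$ and
$$\psi(u)=\frac\gamma2(pu^2-1),\qquad\mu_1=0,\qquad\mu_2=2\tau_n^2\,\frac{p-1}{p+2}.$$
Then $n\gamma^2\bar q^2=O(1)$, (H1) holds, and $\sigma^2(q)=\sigma_n^2+o(1)$. It remains to check (H2).

*Step 1: reduction to Gaussian vectors.* If $Z\sim\mathcal N(0,I_p+\gamma\theta\theta')$, then $Z/\|Z\|$ has the angular Gaussian density, proportional to $(1-cu^2)^{-p/2}$ with $u=x'\theta$; see [18]. The Watson density relative to this distribution is proportional to $e^{-F}$, where
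$$F=-\tfrac p2\{cu^2+\log(1-cu^2)\}.$$
Under the angular Gaussian distribution, $cu^2=\gamma B/(1+\gamma B)$ with $B\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. Hence
$$0\le F=\frac p2\Big\{\log(1+\gamma B)-\frac{\gamma B}{1+\gamma B}\Big\}\le\frac{p\gamma^2B^2}{2(1-B)},$$
and $\mathrm E[F^2]=O(\gamma^4/p^2)=O(n^{-2})$. The chi-square divergence between the two distributions is at most $\mathrm E[F^2]e^{2\mathrm E[F]}=O(n^{-2})$. The total variation distance between samples of size $n$ therefore tends to zero, uniformly in $\theta$.

Under the null, write $X_i=Z_i/\|Z_i\|$ with independent standard normal vectors $Z_i$, and put
$$\Lambda_\theta=(1+\gamma)^{-n/2}\exp\Big(\frac c2\sum_i(Z_i'\theta)^2\Big),\qquad\Lambda_\theta^D=\sum_{|I|\le D}\ \prod_{i\in I}\frac\gamma2\big((Z_i'\theta)^2-1\big).$$
Here $\Lambda_\theta$ is the likelihood ratio of a sample from $\mathcal N(0,I_p+\gamma\theta\theta')$. Given the $X_i$, the conditional expectation of $\Lambda_\theta$ is the angular Gaussian likelihood ratio, and that of $\Lambda_\theta^D$ is $L_\theta^D$. It thus suffices to prove (H2) with $\Lambda$ in place of $L$. Writing $s=\theta'\eta$, Gaussian integration gives
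$$\mathrm E_0[\Lambda_\theta\Lambda^D_\eta]=\mathrm E_0[\Lambda^D_\theta\Lambda_\eta^D]=\sum_{d\le D}\binom nd\Big(\frac{\gamma^2s^2}2\Big)^d,\qquad\mathrm E_0[\Lambda_\theta\Lambda_\eta]=(1-\gamma^2s^2)^{-n/2},\tag{18}$$
the last identity holding when $\gamma^2s^2<1$.

*Step 2: truncation.* We use a conditioning device of the type employed in [16]. Fix $\varepsilon>0$ and $\zeta\in(0,1)$ such that $(1+2\varepsilon)\xi_n^2\le\zeta$ for large $n$. Put $\tilde\Lambda_\theta=\Lambda_\theta$ if $\gamma\le0$, and otherwise
$$\tilde\Lambda_\theta=\Lambda_\theta\,\mathbb I\Big[\sum_i(Z_i'\theta)^2\le n(1+\gamma)(1+\varepsilon)\Big].$$
Then $\mathrm E_0[\Lambda_\theta-\tilde\Lambda_\theta]\le\epsilon_n:=\mathrm P[\chi_n^2>n(1+\varepsilon)]$, which is exponentially small in $n$. We claim that
$$\mathrm E_0[\tilde\Lambda_\theta\tilde\Lambda_\eta]\le(1-s^2)^{-\zeta p/2}.\tag{19}$$
For $\gamma\le0$, this follows from (18) and $1-\gamma^2s^2\ge(1-s^2)^{\gamma^2}$.

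For $\gamma>0$, let $x\in[0,\gamma]$ solve $x(1+x)=\gamma^2s^2$. In the exponent of each factor, bound a fraction $x/\gamma$ of the quadratic term by means of the truncation, and integrate the rest. This gives
$$\mathrm E_0[\tilde\Lambda_\theta\tilde\Lambda_\eta]\le e^{nx(1+\varepsilon)}\big((1+x)^2-(\gamma-x)^2s^2\big)^{-n/2}\le e^{nx(1+\varepsilon)}(1+x)^{-n/2}.$$
Since $x-\frac12\log(1+x)\le x(1+x)/2$ and $x\le\gamma^2s^2$, the right-hand side is at most $\exp((1+2\varepsilon)n\gamma^2s^2/2)$. This proves (19).

*Step 3: approximation.* By (18),
$$\mathrm E_0[(\tilde\Lambda_\pi-\Lambda_\pi^D)^2]=\big\{\mathrm E_0[\tilde\Lambda_\pi^2]-\mathrm E_0[(\Lambda_\pi^D)^2]\big\}+2\,\mathrm E_0[(\Lambda_\pi-\tilde\Lambda_\pi)\Lambda^D_\pi].\tag{20}$$
Write the term in braces as an expectation over $R$. On $\{|R|\le M\bar q\}$, we have $n\gamma^2R^2\le C_M$, so by (18) this event contributes at most $\sum_{d>D}C_M^d/d!+o(1)$. By (19), the complementary event contributes at most the expectation in Lemma A.1.

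The last term of (20) vanishes unless $\gamma>0$. Under the Gaussian alternative with axis $\theta$, the conditional mean of $(Z_i'\eta)^2-1$ given $t_i=Z_i'\theta$ is $s^2(t_i^2-1)$. The conditional mean of $\Lambda_\eta^D$ given all the $t_i$ is thus bounded in absolute value by $\sum_{d\le D}(\gamma s^2\sum_i(t_i^2+1))^d$. Since $n\gamma(1+\gamma)\bar q^2=O(\sqrt n)$, the Cauchy–Schwarz inequality gives
$$\big|\mathrm E_0[(\Lambda_\theta-\tilde\Lambda_\theta)\Lambda_\eta^D]\big|\le C\sqrt{\epsilon_n}\,\big(1+n\gamma(1+\gamma)s^2\big)^D\le C\sqrt{\epsilon_n}\,n^{D/2}(1+s^2/\bar q^2)^D.$$
We have $(1+s^2/\bar q^2)^D\le(1+ps^2)^D\le C(1-s^2)^{-p/4}$. Splitting at $|R|=M\bar q$ and using Lemma A.1 shows that $\mathrm E[(1+R^2/\bar q^2)^D]$ is bounded uniformly over $\Pi_n$. So the last term of (20) is uniformly $o(1)$.

Letting $n$, then $D$, then $M$ tend to infinity proves (H2). Parts (i)–(ii) now follow from Proposition A.1.

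In (iii), $|\tau_n|q\to\sigma/\sqrt2$ and $\sqrt p\,q\to\infty$. By (8),
$$U_1(\pi_{\sqrt q,v})=P_2(\sqrt q)\,\tau_n\Delta_v=(\sigma/\sqrt2+o(1))\,\mathrm{sign}(\kappa)\,\Delta_v.$$
By Lemma A.2(i)–(ii), the stated test is asymptotically equivalent to the Neyman–Pearson test based on $L_{\pi_{\sqrt q,v}}$. It is also invariant under rotations fixing $v$, so Lemma A.2(iii) gives its power on $A_n(v)$ as before. $\square$

**Proof of Corollary 2.1.** In cases (i)–(iii), let $-b_n^\circ$ be the stated equivalent of $\log V_n$, and fix $\varepsilon\in(0,1)$. By (3), $\sigma_n$ has a finite limit larger than $z_*$ for $b_n=(1+\varepsilon)b_n^\circ$, and a limit smaller than $z_*$ for $b_n=(1-\varepsilon)b_n^\circ$. Hence $e^{-(1+\varepsilon)b_n^\circ}\le V_n\le e^{-(1-\varepsilon)b_n^\circ}$ for large $n$. Case (iv) follows by taking $b_n=0$. $\square$

**Proof of Corollary 2.2.** Clearly $N_n\ge1/V_n$. For the converse, take $b=(1+\varepsilon)b_n^\circ$, which is at least of order $\sqrt p$. By Theorem 2.1(ii) and rotation invariance, for large $n$ every band $A_n(v)$ admits a level-$\alpha$ test with power at least $\beta$ on it.

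Take a $(1/p)$-net of the sphere with at most $(3p)^p$ points, and draw $N=\lceil p^2e^b\rceil$ independent uniform vectors $v$. A given point of the net lies in none of the sets $\{\theta:r_-\le\theta'v\le r_+\}$ with probability at most $e^{-p^2}$. For some choice of the $v$'s, these sets therefore cover the net, and by (17) the bands $A_n(v)$ cover the sphere. Thus $\log N_n\le b+O(\log p)$. $\square$

## Appendix C: Proofs for Section 3

**Proof of Theorem 3.1.** By (a)–(b), $\sigma_n$ is bounded for $b_n=0$, and (c) is preserved when $b_n$ is decreased. As in Appendix B, we may therefore assume that $\sigma_n=O(1)$. Then
$$\sum_k\lambda_k\bar q^{\,k}\le\sum_k\lambda_kq^k+\sum_k\lambda_kp^{-k/2}=O(1).$$
There is a fixed $m\ge2$ such that
$$\bar q^{\,m}\sum_{k>m}\lambda_k\to0.\tag{21}$$
In the first case of (c), this holds because $\bar q=O(p^{-\min(\delta,1/2)})$ and the sum is $O(p)$. In the second case, the left-hand side is $o(\sum_{k\le m}\lambda_k\bar q^{\,k})$.

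Let $\psi$ be the sum of the components of $h_n$ of degrees $1,\dots,m$. Then $\mu_k=\lambda_k$ for $k\le m$, (H1) holds, and $\sigma^2(q)=\sigma_n^2+o(1)$ by (21).

To check (H2), put $K_\infty=\sum_{k\ge1}\lambda_kP_k$. The variable $L_\theta^D$ is the orthogonal projection of $L_\theta$ onto the span of the products $\prod_{i\in I}u_i(X_i)$, with $|I|\le D$ and $u_i\in\mathcal H_1\oplus\dots\oplus\mathcal H_m$. This space does not depend on $\theta$, so (8) and (11) give
$$\mathrm E_0[(L_\pi-L_\pi^D)^2]=\mathrm E\big[(1+K_\infty(R)/n)^n-\Psi_D(R)\big].$$

On $\{|R|\le M\bar q\}$, we have $|K(R)|\le C_M$, and $K_\infty(R)-K(R)\to0$ uniformly by (7) and (21). This event thus contributes at most $\sum_{d>D}C_M^d/d!+o(1)$.

If $|s|>M\bar q\ge M/\sqrt p$, then (a)–(b) give, for some $\zeta\in(0,1)$ and all large $M$ and $n$,
$$\sum_k\lambda_k|P_k(s)|\le\lambda_1|s|+\Big(s^2+\frac1{p-1}\Big)\sum_{k\ge2}\lambda_k\le\frac{\zeta ps^2}2.$$
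Both $|1+K_\infty(s)/n|^n$ and $|\Psi_D(s)|$ are then at most $(1-s^2)^{-\zeta p/2}$. Lemma A.1 yields (H2), and Proposition A.1 completes the proof. $\square$

**Proof of Corollary 3.1.** Theorem 3.1 applies with $m=k$ in (c). For $b_n=(1\pm\varepsilon)(p/2)(z_*^2/\lambda_k)^{1/k}$, the first and last terms of (4) tend to zero, and the middle term tends to $(1\pm\varepsilon)^kz_*^2$. We conclude as for Corollary 2.1. $\square$

## Appendix D: Proofs for Section 4

**Proof of Theorem 4.1.** The assumptions on $f$ give $|f(s)-1-s|\le Cs^2e^{C|s|}$ for all real $s$. Put $t=\kappa/p\to0$ and $y=p(X_1'\theta)^2$. Under the null, the moments of $y$ are bounded by those of $\chi_1^2$, so that $\mathrm E_0[e^{y/4}]\le\sqrt2$. Hence $f(ty)=1+ty+O(t^2)$ in $L^2(\nu)$ and, after normalization,
$$h_n(X_1'\theta)=1+t(y-1)+O(t^2)\quad\text{in }L^2(\nu).$$
The function $y-1$ belongs to $\mathcal H_2$ and has squared norm $2(p-1)/(p+2)$. Thus $\lambda_2=2\tau_n^2(1+o(1))$ and $\sum_{k>2}\lambda_k=o(\lambda_2)$, while $\lambda_1=0$ by symmetry. Theorem 3.1 applies with $m=2$, and the variance in (4) is $1+o(1)$ times that in (3). $\square$

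**Proof of Proposition 4.1.** Let $s_n=\inf\{s\ge1:\log f(s)\ge ns\}$. This is finite because (5) fails, and $s_n\to\infty$ because $f$ is locally bounded. By monotonicity, for large $n$ we have $f(s)\le e^{ns_n/2}$ for $s\le s_n/2$ and $f(s)\ge e^{ns_n}$ for $s>s_n$.

Take $p_n=\lceil2\sqrt n\,s_n\rceil$, so that $2s_n\le\kappa_n\le2s_n+1$. Write $u=X_1'\theta$. If $u^2\le1/5$, then $\kappa_nu^2\le s_n/2$. If $u^2>1/2$, then $\kappa_nu^2>s_n$, and by (10) this event has null probability at least $e^{-p_n}$. Therefore
$$\mathrm P_\theta[u^2\le1/5]\le\exp(p_n-ns_n/2)=o(1/n).$$
With probability tending to one, $\mathrm{tr}[S_n^2]\ge(\theta'S_n\theta)^2\ge1/25$, so that $Q_n\ge np_n^2/100$. The critical value of the Bingham test is $O(p_n^2)$, which proves the result. $\square$
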